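# WHY DOES THE LEAST-DEFECT PROXY FAIL? ROW AND COLUMN SUMS IN RELU EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diagonal metric that makes a ReLU recurrence most nearly symmetric can give an arbitrarily inaccurate energy proxy. Anonymous (2027) proved this for uniformly contractive networks with three units, together with matching population bounds. We give a short, elementary proof of the full theorem. It uses one rational matrix whose corresponding row and column sums have arithmetic mean one and geometric mean below one. The geometric mean makes the recurrence contractive, by the Cauchy–Schwarz inequality. The arithmetic mean makes each proxy coordinate a weighted average of the scaled inputs divided by the curvature margin $\varepsilon$, which yields all the growth rates. The proof needs no Perron–Frobenius theory, spectral expansion, or variational inequality. The metric has condition number $20/17$, and the answer error at a fixed unit input is $\varepsilon^{-1}+O(1)$.

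## 1 INTRODUCTION

An equilibrium network returns the fixed point of a repeated update (Bai et al., 2019; Winston & Kolter, 2020). When its weights are symmetric, this fixed point can be studied through an energy (Hopfield, 1982). When they are not, one can rescale the units to reduce the asymmetry, discard what remains, and minimize the resulting energy proxy.

Anonymous (2027, Theorem 3) showed that this procedure can fail for the recurrence

$$x^{t+1}=[Wx^t+b]_+,\qquad W\in\mathbb R^{3\times3},\quad b\in\mathbb R^3. \tag{1}$$

In their family, the scaling with the least asymmetry has unbounded answer error, while the unscaled proxy has bounded error. Their proof locates the Perron root of a cubic, builds a metric from two Perron vectors, and expands the proxy around its flattest eigendirection. It also invokes a balancing proposition and a general error theorem based on complementarity.

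We show that row and column sums can replace all of these tools. Let a nonnegative matrix have row sums $r_i$ and column sums $s_i$. Its symmetric part has row sums $(r_i+s_i)/2$, whereas a diagonal similarity brings its norm down to at most $\max_i\sqrt{r_is_i}$. If $r_i+s_i=2$ and $r_i\ne s_i$ for every $i$, the symmetric part has eigenvalue one and the rescaled matrix is a strict contraction. Minimizing the asymmetry equalizes row and column sums of *squares*, so it can leave this gap open.

The argument simplifies three parts of the original proof:

- **A construction checked by integer arithmetic.** The metric is the diagonal matrix of row sums. Contraction and unique optimality each take one displayed inequality (Appendix A.1).
- **An exact proxy response.** The inverse proxy Hessian is $\varepsilon^{-1}$ times a stochastic matrix. For one fixed input $b_\star$, the proxy answer is exactly $b_\star/\varepsilon$ (Appendix A.2).
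- **Population certificates without expansions.** The error bounds and their orders follow from linear identities for one uniformly invertible matrix (Appendix A.3).

## 2 Related Work

The closest work is Anonymous (2027), to which the theorem and the definitions in Section 3 are due; we know of no other proof. Earlier, Tsuchida et al. (2022) gave upper bounds on the error of a symmetric approximation to a contractive equilibrium. We keep the outline of Anonymous (2027): take a balanced matrix, conjugate it to a contraction, and multiply by $1-\varepsilon$. Their use of Neumann series for positivity, their algebraic identities for the defect and the error, and their second-moment argument for co-activation also reappear below, with proofs. The new ingredients are the stochastic symmetric part and the row-sum metric, together with the direct estimates that replace their expansions.

The matrix inequalities we use are classical. Osborne (1960) showed that equal row and column norms give the least Frobenius norm under diagonal similarity. Our contraction estimate is an instance of the Schur test (Schur, 1911), and the associated spectral-radius bound $\max_i\sqrt{r_is_i}$ goes back to Ostrowski (1951). We prove the instances we need.

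Balancing is also known to have costs in eigenvalue computation, where it can worsen conditioning and backward error (Watkins, 2006; James et al., 2014). Chen & Demmel (2000) study balancing weighted by a Perron vector. These works concern numerical eigenproblems and do not treat symmetrized equilibria.

## 3 Energy Proxies and Error Certificates

The theorem concerns both the error of a proxy and four bounds on that error. We recall the definitions in the form needed here. Unmarked norms are Euclidean or spectral, and $\ge$ and $>$ are entrywise for vectors and matrices.

### 3.1 The proxy selected by a metric

Suppose $\|W\|<1$. Since ReLU is nonexpansive, equation (1) has a unique equilibrium $x$. For a positive diagonal metric $D$, put

$$A=D^{1/2}WD^{-1/2},\quad S=\frac{A+A^\top}{2},\quad K=\frac{A-A^\top}{2},\quad Q=I-S,\quad c=D^{1/2}b,\quad y=D^{1/2}x.$$

The *rotational defect* is $J(D)=\|K\|_F^2$, and the *curvature margin* is $\mu=\lambda_{\min}(Q)$. If $\mu>0$, the proxy energy $\Psi(v)=\frac12v^\top Qv-c^\top v$ is strongly convex and has a unique minimizer $z$ over $v\ge0$. The proxy is *fully active* if $z>0$. Its answer, answer error, and energy penalty are

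$$\widehat x_D=D^{-1/2}z,\qquad e(D)=\|x-\widehat x_D\|,\qquad \Delta=\Psi(y)-\Psi(z).$$

### 3.2 Certificates for an input population

For random $b$, Anonymous (2027, equations (18)–(19)) measure excitation on the connected components of active units in the support graph of $K$. In our family, $z>0$ and every off-diagonal entry of $K$ is nonzero. There is then a single component, and their definitions read

$$\theta(z)=\frac{\min_i z_i^2}{\|z\|^2},\qquad g(H)=\mathbb E\big[\theta(z)\|Hz\|^2\big],\qquad \alpha_{\rm co}=\inf_{H=-H^\top,\ \|H\|_F=1}g(H).$$

Let $d_{\min},d_{\max}$ be the extreme diagonal entries of $D$, and set

$$R=\mathbb E[z^\top Qz],\qquad L=\|Q-K\|,\qquad \ell=\lambda_{\max}(Q-KQ^{-1}K).$$

The *directional lower bounds* and *energy-budget upper bounds* of their Theorem 2, for the recurrence (1), are

$$\frac{g(K)}{2\ell}\le\mathbb E\Delta\le\frac R2,\qquad\quad \frac{g(K)}{d_{\max}L^2}\le\mathbb E\,e(D)^2\le\frac{R}{d_{\min}\mu}. \tag{2}$$

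We will prove these inequalities directly for our family.

## 4 Why Row and Column Sums Suffice

The following statement contains every assertion of Anonymous (2027, Theorem 3), with explicit constants. A subscript $\varepsilon$ refers to the weights $W_\varepsilon$.

**Theorem 1 (Failure of the least-defect proxy).** *Let $q=\sqrt{323}/18<1$. There are nonnegative $3\times3$ matrices $W_\varepsilon$, $0<\varepsilon<1$, a fixed unit vector $b_\star>0$, and a fixed positive diagonal $D_\star$ with $\operatorname{cond}_2(D_\star)=20/17<3/2$, such that the following hold.*

*(i) For every $\varepsilon$, $\|W_\varepsilon\|\le q$, and the minimizers of $J_\varepsilon$ are exactly the positive multiples of $D_\star$. In particular, $J_\varepsilon(D_\star)<J_\varepsilon(I)$.*

*(ii) The proxy for $D_\star$ has margin exactly $\varepsilon$, and the proxy for $I$ has margin at least $1-q$. Both are fully active at every positive input. At the input $b_\star$,*

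$$e_\varepsilon(I)\le\frac2{1-q},\qquad \Big|e_\varepsilon(D_\star)-\frac1\varepsilon\Big|\le\frac1{1-q}.$$

*(iii) Fix any input law supported on $[b_-,b_+]^3$, where $0<b_-<b_+<\infty$, and use the metric $D_\star$. The bounds (2) hold. As $\varepsilon\downarrow0$, both energy bounds are $\Theta(\varepsilon^{-1})$ and both squared-error bounds are $\Theta(\varepsilon^{-2})$. Hence*

$$\mathbb E\Delta_\varepsilon=\Theta(\varepsilon^{-1}),\qquad \mathbb E\,e_\varepsilon(D_\star)^2=\Theta(\varepsilon^{-2}).$$

*(iv) If this law also satisfies $\mathbb E[bb^\top]\succ0$, then $\inf_{0<\varepsilon<1}\alpha_{{\rm co},\varepsilon}>0$.*

The family is built from

$$B=\frac1{18}\begin{pmatrix}2&7&11\\1&8&8\\13&4&0\end{pmatrix}.$$

Its row sums are $r=(20,17,17)/18$, and its column sums are $s=(16,19,19)/18$. The sums of squares are $(174,129,185)/324$ along both rows and columns. Thus, for each $i$,

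$$\text{(a)}\ \ r_i+s_i=2,\qquad \text{(b)}\ \ r_is_i\le q^2,\qquad \text{(c)}\ \ \sum_jB_{ij}^2=\sum_jB_{ji}^2. \tag{3}$$

The off-diagonal entries come from $7^2-1^2=8^2-4^2=13^2-11^2$, which gives (c). The diagonal does not affect (c) and is chosen to give (a).

Let $D_\star$ be any fixed positive multiple of $\operatorname{diag}(r)$, for example the one with determinant one. Define

$$T=D_\star^{1/2},\qquad W_\varepsilon=(1-\varepsilon)\,T^{-1}BT,\qquad b_\star=\frac{T^{-1}\mathbf 1}{\|T^{-1}\mathbf 1\|}. \tag{4}$$

In the metric $D_\star$, the weights are $A=(1-\varepsilon)B$. Opposite off-diagonal entries of $B$ are positive and unequal. The family therefore has reciprocal same-sign support, as the original one does, and $K$ has the full support assumed in Section 3.2.

Each property in (3) has one role. Property (b) makes $W_\varepsilon$ contractive, and (c) makes $D_\star$ the least-defect metric. Property (a) gives $Q\mathbf 1=\varepsilon\mathbf 1$, so the proxy returns $b_\star/\varepsilon$ while the true answer stays bounded. Appendix A gives the complete proof.

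The condition number can also be brought arbitrarily close to one. For fixed $0<h\le1$, the matrix $(1-h)I+hB$ satisfies (3) with $q^2=1-h^2/324$. The same proof then applies, with $\operatorname{cond}_2(D_\star)=(18+2h)/(18-h)$.

## 5 Conclusion

The failure of the least-defect proxy reduces to the gap between the arithmetic and geometric means of row and column sums. This gives the whole separation theorem, including its population certificates, from three arithmetic properties of one matrix. Our example differs from the original in having self-connections and a nonconstant bias, both of which the theorem permits. The general bounds of Anonymous (2027) across activation changes are a separate result, which we neither use nor reprove.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper.

## REPRODUCIBILITY STATEMENT

Appendix A relies on no cited result and no computer calculation. The arithmetic to be checked is displayed above equation (3).

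## A PROOF OF THE SEPARATION THEOREM

We prove the four parts of Theorem 1 in order for the family (4). Throughout, $A,S,K,Q,c,y,z$ refer to the metric $D_\star$.

### A.1 Contraction and least defect

Part (i) concerns only the weights and uses properties (3b) and (3c).

*Proof of (i).* Apply Cauchy–Schwarz in row $i$ with the weights $B_{ij}$, whose sum is $r_i$. For every $v\in\mathbb R^3$,

$$\|T^{-1}BTv\|^2=\sum_i\frac1{r_i}\Big(\sum_jB_{ij}\sqrt{r_j}\,v_j\Big)^2\le\sum_{i,j}B_{ij}r_jv_j^2=\sum_js_jr_jv_j^2\le q^2\|v\|^2.$$

Hence $\|W_\varepsilon\|\le q$.

Write an arbitrary metric as $D=D_\star\operatorname{diag}(e^{u_i})$. Its scaled weights are $A_{ij}e^{(u_i-u_j)/2}$, so $2J_\varepsilon(D)=\sum_{i,j}\big(A_{ij}^2e^{u_i-u_j}-A_{ij}A_{ji}\big)$. The inequality $e^t-1\ge t$ and (3c) give

$$2J_\varepsilon(D)-2J_\varepsilon(D_\star)=\sum_{i,j}A_{ij}^2\big(e^{u_i-u_j}-1\big)\ge\sum_{i,j}A_{ij}^2(u_i-u_j)=0.$$

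Since $A_{ij}>0$ for $i\ne j$, equality holds exactly when $u$ is constant. The identity is not a multiple of $D_\star$, so its defect is strictly larger. □

### A.2 The actual and proxy responses

At a positive input, each response solves a linear system. We use the following consequence of the Neumann series: if $N\ge0$, $\|N\|<1$, and $v>0$, then

$$(I-N)^{-1}v=\sum_{k\ge0}N^kv>0,\qquad \|(I-N)^{-1}\|\le\frac1{1-\|N\|}. \tag{5}$$

*Proof of (ii).* Let $b>0$. Both $W_\varepsilon$ and $S_I=(W_\varepsilon+W_\varepsilon^\top)/2$ are nonnegative with norm at most $q$. In particular, the identity proxy has margin at least $1-q$. By (5), $(I-W_\varepsilon)^{-1}b$ is positive, so it is the equilibrium $x$. The unconstrained minimizer $(I-S_I)^{-1}b$ is also positive, so it is $\widehat x_I$. Both have norm at most $\|b\|/(1-q)$, which gives the bound on $e_\varepsilon(I)$.

By (3a), the symmetric matrix $P=(B+B^\top)/2$ is stochastic, so its eigenvalues lie in $[-1,1]$. Thus $Q=I-(1-\varepsilon)P$ satisfies

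$$\varepsilon I\preceq Q\preceq2I,\qquad Q\mathbf 1=\varepsilon\mathbf 1,$$

and the margin is exactly $\varepsilon$. Applying (5) to $N=(1-\varepsilon)P$ shows that $z=Q^{-1}c>0$.

At $b=b_\star$, the vector $c$ is a multiple of $\mathbf 1$. Therefore $z=c/\varepsilon$ and $\widehat x_{D_\star}=b_\star/\varepsilon$. The triangle inequality gives $|e_\varepsilon(D_\star)-1/\varepsilon|\le\|x\|\le1/(1-q)$. □

### A.3 Population certificates and co-activation

The same response formula controls all inputs in the box at once. These inputs have $c\in[c_-,c_+]^3$, where $c_-=\sqrt{d_{\min}}\,b_-$ and $c_+=\sqrt{d_{\max}}\,b_+$. The matrix $\varepsilon Q^{-1}=\sum_{k\ge0}\varepsilon(1-\varepsilon)^kP^k$ is stochastic, so each $\varepsilon z_i$ is a weighted average of the coordinates of $c$. For every $0<\varepsilon<1$, it follows that

$$\frac{c_-}{\varepsilon}\le z_i\le\frac{c_+}{\varepsilon},\qquad \theta_0:=\frac{c_-^2}{3c_+^2}\le\theta(z)\le1. \tag{6}$$

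*Proof of (iii).* Put $\delta=z-y$, $e=e_\varepsilon(D_\star)=\|T^{-1}\delta\|$, and $M=Q-K=T(I-W_\varepsilon)T^{-1}$. From $My=c=Qz$ and $M^\top=Q+K$ we obtain

$$Kz=-M\delta,\qquad \ell=\lambda_{\max}(MQ^{-1}M^\top)=\|MQ^{-1/2}\|^2. \tag{7}$$

Since $\nabla\Psi(z)=0$, we have $2\Delta=\delta^\top Q\delta$. Skew-symmetry gives $c^\top y=y^\top My=y^\top Qy$, so $\Psi(y)=-\frac12y^\top Qy\le0$. Hence $2\Delta\le-2\Psi(z)=z^\top Qz$. Combining these facts with (7),

$$\frac{\|Kz\|^2}{\ell}\le\delta^\top Q\delta=2\Delta\le z^\top Qz,$$

$$\frac{\|Kz\|^2}{d_{\max}L^2}\le\frac{\|\delta\|^2}{d_{\max}}\le e^2\le\frac{\delta^\top Q\delta}{d_{\min}\,\varepsilon}\le\frac{z^\top Qz}{d_{\min}\,\varepsilon}.$$

Taking expectations and using $\theta\le1$ proves (2).

It remains to find the orders of these bounds as $\varepsilon\downarrow0$. All estimates below are uniform over the box. Since $T$ is fixed and $\|W_\varepsilon\|\le q$, both $\|M\|$ and $\|M^{-1}\|$ are bounded independently of $\varepsilon$. Thus multiplication by $M$ changes norms by at most constant factors, $L=\Theta(1)$, and $y=M^{-1}c=O(1)$. Equation (6) now gives $\|\delta\|=\Theta(\varepsilon^{-1})$. By (6) and (7),

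$$g(K)=\Theta\big(\mathbb E\|\delta\|^2\big)=\Theta(\varepsilon^{-2}),\qquad \ell=\Theta\big(\|Q^{-1/2}\|^2\big)=\Theta(\varepsilon^{-1}),\qquad R=\mathbb E[c^\top z]=\Theta(\varepsilon^{-1}).$$

With $\mu=\varepsilon$, both energy bounds in (2) are $\Theta(\varepsilon^{-1})$, and both squared-error bounds are $\Theta(\varepsilon^{-2})$. □

*Proof of (iv).* The matrix $\mathbb E[cc^\top]=T\,\mathbb E[bb^\top]\,T$ does not depend on $\varepsilon$ and has least eigenvalue $\sigma>0$. Since $0\prec Q\preceq2I$,

$$\mathbb E[zz^\top]=Q^{-1}\mathbb E[cc^\top]Q^{-1}\succeq\sigma Q^{-2}\succeq\frac\sigma4I.$$

By (6), every skew matrix $H$ satisfies $g(H)\ge\theta_0\operatorname{tr}\big(H\,\mathbb E[zz^\top]H^\top\big)\ge\theta_0\sigma\|H\|_F^2/4$. Therefore $\alpha_{{\rm co},\varepsilon}\ge\theta_0\sigma/4>0$ for all $0<\varepsilon<1$. □
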